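# A short proof of the theorem of de Haan and Dekkers on the optimal sample fraction

Claude

*Autonomous unpublished manuscript*

De Haan and Dekkers found that, under a second order condition of Π-type and a third order condition, the bias of Pickands' estimator dominates its random error when the number of upper order statistics minimizes the asymptotic second moment. We give a short proof of their limit theorem from the second order condition alone. The method also yields corrected versions of their results for Hill's estimator and the moment estimators. These hold under the original conditions, except that for the moment estimator with index zero a non-cancellation condition is added. An example shows that it cannot be omitted.

*Mathematics Subject Classification:* 62G32, 62E20

*Key Words & Phrases:* extreme-value index, optimal number of order statistics, regular variation

## 1. Introduction

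Let $X_1,X_2,\ldots$ be independent with distribution function $F$, and let $X_{(1,n)}\le\dots\le X_{(n,n)}$ be the order statistics of the first $n$. Assume that for some $a_n>0$, $c_n\in\mathbb R$ and $\gamma\in\mathbb R$

$$F^n(a_nx+c_n)\to\exp\{-(1+\gamma x)^{-1/\gamma}\},\qquad 1+\gamma x>0. \tag{1.1}$$

Formulas are extended to $\gamma=0$ by continuity. Put $U:=\{1/(1-F)\}^{\leftarrow}$, $V(s):=U(e^s)$ and, when $U(\infty)>0$, $R:=\log V$. Pickands' estimator of $\gamma$ is

$$\hat\gamma_n^{(1)}:=\frac1{\log2}\log\frac{X_{(n-k+1,n)}-X_{(n-2k+1,n)}}{X_{(n-2k+1,n)}-X_{(n-4k+1,n)}}.$$

For $j=1,2$ let

$$M_n^{(j)}:=\frac1k\sum_{i=0}^{k-1}\Big\{\log\frac{X_{(n-i,n)}}{X_{(n-k,n)}}\Big\}^j,\qquad H_n^{(j)}:=\frac1k\sum_{i=0}^{k-1}\{X_{(n-i,n)}-X_{(n-k,n)}\}^j.$$

Hill's estimator is $M_n^{(1)}$. With $\phi(x,y):=1-\frac12(1-x^2/y)^{-1}$, the two moment estimators are

$$\hat\gamma_n^{(2)}:=M_n^{(1)}+\phi(M_n^{(1)},M_n^{(2)}),\qquad \hat\gamma_n^{(3)}:=\phi(H_n^{(1)},H_n^{(2)}).$$

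A sequence $k=k(n)$ is *intermediate* if $k\to\infty$ and $k/n\to0$. Under the conditions of each theorem below we find a non-random bias function $B$ such that

$$\sqrt k\,\{\hat\gamma_n-\gamma-B(\log(n/k))\}\xrightarrow{d}N(0,\sigma^2)\quad\text{for every intermediate }k. \tag{1.2}$$

The asymptotic second moment of $\hat\gamma_n-\gamma$ is then

$$Q_n(k):=\sigma^2/k+\tau(n/k),\qquad\text{where }\tau(t)\sim B^2(\log t)\quad(t\to\infty). \tag{1.3}$$

Any positive version $\tau$ of the squared bias may be used that is bounded away from zero on bounded sets. This convention excludes spurious minima at $k$ of order $n$. We call $k_0=k_0(n)$ *optimal* if $Q_n(k_0)\sim\min_kQ_n(k)$, so exact minimizers are included. A subscript $0$ on an estimator means that $k=k_0$.

The main result of DE HAAN and DEKKERS (1989), their Theorem 2.1, says that $\sqrt{k_0}(\hat\gamma^{(1)}_{n,0}-\gamma)$ becomes asymptotically normal after an unbounded shift. To locate $k_0$ they use a third order condition, replace $\tau$ by a smooth function and invert its derivative. For a bias of negative index, smoothing and inversion are also the method of DEKKERS and DE HAAN (1993), DRAISMA et al. (1999) and DE HAAN and FERREIRA (2006, Section 3.2). The usual limit theory (DREES (1998); DE HAAN and FERREIRA (2006, Chapter 3)) rests on uniform second order inequalities and a Gaussian approximation of the tail quantile process. Its normal limits require $\sqrt kB(\log(n/k))$ to be bounded, which fails at the optimum in question.

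None of these tools is used here, and $k_0$ is never located. Comparing $k_0$ with its constant multiples gives the ratio of bias to standard deviation at once. For Pickands' estimator, (1.2) and the size of $B$ then come from two mean value theorems. This proves the main result without its third order conditions (Section 2.a).

The rest of the paper treats the three companion results, Theorems 2.2, 3.1 and 3.3 of de Haan and Dekkers, with one further lemma (Sections 2.b and 3). These three need corrections, which are stated in the remarks following them. Examples are given in Section 4. We do not discuss estimation of the second order parameters.

Several ingredients are known. Centering Hill's estimator at a level-dependent constant goes back to DAVIS and RESNICK (1984) and CSÖRGŐ and MASON (1985); see also DE HAAN and RESNICK (1998). Conditioning on the threshold and coupling with the limiting excesses are standard devices; see SEGERS (2001) and BOBBIA, DOMBRY and VARRON (2019). The part of Lemma 2 that concerns Hill's estimator is close to BOUCHERON and THOMAS (2015, Section 2.1). The variance identity in its proof is a classical fact about residual life; see HALL and WELLNER (1981) and WRYCZA (2014).

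Write $f\in\mathcal R_\alpha$ if $f$ is measurable, eventually of one strict sign, and $f(s+x)/f(s)\to e^{\alpha x}$ as $s\to\infty$ for all $x$. This is regular variation on a logarithmic scale. We use three textbook facts; for the first two see DE HAAN and FERREIRA (2006, Appendix B).

**(A)** For $f\in\mathcal R_\alpha$ the convergence is locally uniform. Given $\varepsilon>0$, we have $f(s+x)/f(s)\le2e^{(\alpha+\varepsilon)x}$ for large $s$ and all $x\ge0$.

**(B)** Let $f$ be measurable and $\{f(s+x)-f(s)\}/a(s)\to\pm x$ for all $x$, where $a>0$ (and may be taken measurable). This is written $\pm f(\log t)\in\Pi$. Then $a\in\mathcal R_0$ and $f$ has a limit in $[-\infty,\infty]$. Moreover $f-c\in\mathcal R_0$ and $a=o(f-c)$ for every real constant $c$.

**(C)** (Rényi's representation.) We may take $X_{(n-j+1,n)}=V(S_j)$ for $1\le j\le n$, where $S_j:=\sum_{i=j}^nE_i/i$ and the $E_i$ are independent standard exponential variables. The differences $S_j-S_{k+1}$, $j\le k$, form an ordered standard exponential sample independent of $S_{k+1}$. By Chebyshev's inequality, $S_j=\log(n/j)+O_p(j^{-1/2})$.

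Derivatives occurring in a hypothesis are assumed to exist for all large values of the variable. We put $\psi_\alpha(x):=\int_0^xe^{\alpha u}\,du$.

## 2. The optimal $k$ (slowly varying bias)

### 2.a. Pickands' estimator

**THEOREM 2.1.** *Suppose that for some positive function $a$ and all $x>0$*

$$\lim_{t\to\infty}\frac{(tx)^{1-\gamma}U'(tx)-t^{1-\gamma}U'(t)}{a(t)}=\pm\log x. \tag{2.1}$$

*Then for every optimal $k_0$ there are real numbers $b_n\to\mp\infty$ with $b_n=o(\sqrt{k_0})$ such that*

$$\sqrt{k_0}\,(\hat\gamma^{(1)}_{n,0}-\gamma)+b_n\xrightarrow{d}N(0,Z(\gamma)),\qquad Z(\gamma):=\frac{\gamma^2(2^{2\gamma+1}+1)}{\{2(2^\gamma-1)\log2\}^2}.$$

**REMARK.** De Haan and Dekkers assume in addition that $R''/R'\to0$ and

$$\pm(R''/R')(\log t)\in\Pi. \tag{2.2}$$

In the notation of the proof below, their criterion is $Z(\gamma)/k+A^2(\log(n/2k))$. By (2.3) it has the form (1.3).

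The following lemma settles the optimization for all the theorems of this paper.

**LEMMA 1.** *In (1.3) let $\sigma>0$, $B\to0$ and $B\in\mathcal R_{-\rho}$ with $\rho\ge0$. Then every optimal $k_0$ is intermediate, and*

$$k_0B^2(\log(n/k_0))\to\sigma^2/(2\rho),$$

*where the limit is $\infty$ if $\rho=0$.*

**PROOF.** Since $Q_n(\lfloor\sqrt n\rfloor)\to0$, also $Q_n(k_0)\to0$, so $k_0$ is intermediate. Let $\theta\in[0,1]$ be a limit point of $\sigma^2/\{\sigma^2+k_0\tau(n/k_0)\}$, the share of the variance in $Q_n(k_0)$. Along the corresponding subsequence, for every $x>0$,

$$1\le\lim\frac{Q_n(\lfloor xk_0\rfloor)}{Q_n(k_0)}=\frac\theta x+(1-\theta)x^{2\rho}.$$

Equality holds at $x=1$, so the derivative of the right side vanishes there. Thus $\theta=2\rho/(1+2\rho)$, which is the assertion. ∎

**PROOF OF THEOREM 2.1.** Put $L(s):=e^{-\gamma s}V'(s)$ and $A(s):=\pm a(e^s)/L(s)$. Condition (2.1) says that (B) applies to $L$. Hence $V'\in\mathcal R_\gamma$, $A\in\mathcal R_0$ and $A\to0$. With $h:=\log2$ define

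$$\Phi(s,x,y):=\frac1h\log\frac{V(s+x)-V(s)}{V(s)-V(s-y)},\qquad B(s):=\Phi(s-h,h,h)-\gamma.$$

*The bias.* Apply Cauchy's mean value theorem to $V(\cdot+h)$ and $V$ on $[s-2h,s-h]$. For some $\xi$ in this interval,

$$B(s)=\frac1h\log\frac{V'(\xi+h)}{V'(\xi)}-\gamma=\frac1h\log\frac{L(\xi+h)}{L(\xi)}\sim A(\xi)\sim A(s), \tag{2.3}$$

by (2.1) and (A). So $B\in\mathcal R_0$, $B\to0$, and $B$ has the sign $\pm$.

*The random error.* By (A), as $s\to\infty$ and $x\to h$,

$$\frac{(V'(s+x),\,V'(s))}{V(s+x)-V(s)}\to\frac{(2^\gamma,1)}{\psi_\gamma(h)}.$$

Using this for both intervals $[s,s+x]$ and $[s-y,s]$ gives

$$\nabla\Phi(s,x,y)\to\frac{(0,\,2^\gamma,\,-1)}{h\psi_\gamma(h)}\qquad(s\to\infty;\ x,y\to h). \tag{2.4}$$

Let $k$ be intermediate. By (C), $\hat\gamma_n^{(1)}=\Phi(S_{2k},D_1,D_2)$, where

$$S_{2k}=\log(n/k)-h+O_p(k^{-1/2}),\qquad D_1:=\sum_{i=k}^{2k-1}\frac{E_i}i,\qquad D_2:=\sum_{i=2k}^{4k-1}\frac{E_i}i.$$

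The sums $D_1,D_2$ are independent and have means $h+O(1/k)$. By Lyapunov's theorem, $\sqrt k(D_1-h)$ and $\sqrt k(D_2-h)$ converge in law to $N(0,\frac12)$ and $N(0,\frac14)$. The mean value theorem and (2.4) now give

$$\sqrt k\,\{\hat\gamma_n^{(1)}-\gamma-B(\log(n/k))\}=\frac{2^\gamma\sqrt k(D_1-h)-\sqrt k(D_2-h)}{h\psi_\gamma(h)}+o_p(1).$$

This is (1.2) with $\sigma^2=(2^{2\gamma}/2+1/4)/\{h\psi_\gamma(h)\}^2=Z(\gamma)$.

Take $b_n:=-\sqrt{k_0}\,B(\log(n/k_0))$ and apply Lemma 1 with $\rho=0$. ∎

### 2.b. The moment estimator

Write $\gamma_+:=\max(\gamma,0)$ and $\gamma_-:=\min(\gamma,0)$. For $\alpha\le0$ put

$$w(\alpha):=(1-\alpha)^2(1-2\alpha)\Big\{4-8\frac{1-2\alpha}{1-3\alpha}+\frac{(5-11\alpha)(1-2\alpha)}{(1-3\alpha)(1-4\alpha)}\Big\}.$$

**THEOREM 2.2.** *Suppose that $U(\infty)>0$ and that (1.1) and (2.2) hold. If $\gamma=0$, suppose also that*

$$\liminf_{s\to\infty}\,\big|1+R''(s)/R'(s)^2\big|>0. \tag{2.5}$$

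*Then for every optimal $k_0$ there are real numbers $d_n$ with $|d_n|\to\infty$ and $d_n=o(\sqrt{k_0})$ such that*

$$\sqrt{k_0}\,(\hat\gamma^{(2)}_{n,0}-\gamma)+d_n\xrightarrow{d}N\big(0,\gamma_+^2+w(\gamma_-)\big).$$

**REMARK.** There are three differences from Theorem 2.2 of de Haan and Dekkers.

1. The second order conditions of DEKKERS, EINMAHL and DE HAAN (1989) are not assumed.
2. For $\gamma>0$ the variance is $1+\gamma^2$, as in that paper. De Haan and Dekkers print the value $1$.
3. Condition (2.5) is added. Without it the statement is false (Section 4). The original proof for $\gamma=0$ discards the term $M_n^{(1)}$, whose bias can cancel that of the other term. For the statistic actually analysed there, $\phi(M_n^{(1)},M_n^{(2)})$ with $\gamma=0$, the conclusion follows from Lemmas 1 and 2 and (2.8) without (2.5).

For the proof put

$$Tf(s):=\int_0^\infty f(s+x)e^{-x}\,dx=e^s\int_s^\infty f(u)e^{-u}\,du.$$

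Then $(Tf)'=Tf-f$ almost everywhere. Integration by parts shows that this also equals $T(f')$ if $f$ is differentiable and $f,f'=O(e^{s/2})$. By (A) and dominated convergence,

$$Tf\sim f/(1-\alpha)\qquad\text{for }f\in\mathcal R_\alpha,\ \alpha\le0. \tag{2.6}$$

**LEMMA 2.** *Let $(K,\hat m_j)$ stand for either $(R,M_n^{(j)})$ or $(V,H_n^{(j)})$. Suppose $K'\in\mathcal R_\alpha$ with $\alpha\le0$, and $K'\to c<\infty$. Put*

$$m:=TK',\qquad q:=T(mm')/T(m^2).$$

*(i) For intermediate $k$ and $s_n:=\log(n/k)$, the vector*

$$\sqrt k\,\big(\hat m_1-m(s_n),\ \phi(\hat m_1,\hat m_2)-q(s_n)\big)$$

*converges in law to a pair of independent centred normal variables with variances $c^2$ and $w(\alpha)$.*

*(ii) If $J:=m'/m-\alpha\in\mathcal R_{-\rho}$ with $\rho\ge0$, then $q-\alpha\sim\dfrac{1-2\alpha}{1-2\alpha+\rho}\,J$.*

**PROOF.** By (2.6), $m\sim K'/(1-\alpha)$. Since $q-\alpha=T(m^2J)/T(m^2)$, part (ii) also follows from (2.6).

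For (i), put $v:=T(m^2)$ and let $E$ be standard exponential. By Fubini's theorem, $K(s+E)-K(s)$ has mean $m$ and second moment

$$2T(K'm)=2T(m^2)-T((m^2)')=v+m^2,$$

where we used $K'=m-m'$. Also

$$q=\frac{v'}{2v}=\frac12\Big(1-\frac{m^2}v\Big)=\phi(m,v+m^2).$$

Thus $m$ and $q$ are the values of the two statistics at the true moments.

By (2.6), $m^2/v\to1-2\alpha$. Its logarithmic derivative $2(1-K'/m)-(1-m^2/v)$ therefore tends to $0$, so $q'\to0$. Also $m'=TK'-K'\to0$. Since $S:=S_{k+1}=s_n+O_p(k^{-1/2})$, it suffices to prove (i) with $s_n$ replaced by $S$.

By (C) we may write

$$\frac{\hat m_j}{K'(S)^j}=\frac1k\sum_{i=1}^kY_i(S)^j,\qquad Y_i(s):=\frac{K(s+E_i^*)-K(s)}{K'(s)},$$

with standard exponential variables $E_i^*$ independent of each other and of $S$. By (A), $Y_i(s)\to Y_i:=\psi_\alpha(E_i^*)$, and $0\le Y_i(s)\le2E_i^*e^{E_i^*/5}$ for large $s$. The convergence therefore holds in $L^4$. Put $\mu_j(s):=\mathbb EY_1(s)^j$ and $\mu_j:=\mathbb EY_1^j$. Then for $j=1,2$

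$$\sqrt k\,\Big\{\frac{\hat m_j}{K'(S)^j}-\mu_j(S)\Big\}=\frac1{\sqrt k}\sum_{i=1}^k(Y_i^j-\mu_j)+o_p(1). \tag{2.7}$$

Indeed, given $S=s$ the remainder is centred, with variance at most $\mathbb E\{Y_1(s)^j-Y_1^j\}^2\to0$.

Integration by parts gives $\mu_j=j(\mu_{j-1}+\alpha\mu_j)$, so $\mu_j=j!/\prod_{i=1}^j(1-i\alpha)$. With $\kappa:=(1-\alpha)^2(1-2\alpha)$ this yields $\nabla\phi(\mu_1,\mu_2)=\kappa(-2,\frac12-\alpha)$ and

$$\operatorname{Cov}\begin{pmatrix}Y_1\\Y_1^2\end{pmatrix}=\frac1\kappa\begin{pmatrix}1&\frac4{1-3\alpha}\\[2pt] \frac4{1-3\alpha}&\frac{4(5-11\alpha)}{(1-2\alpha)(1-3\alpha)(1-4\alpha)}\end{pmatrix}.$$

Now $\phi(tx,t^2y)=\phi(x,y)$, and $\mu_j(S)\to\mu_j$ in probability. The central limit theorem and the delta method, applied to (2.7), give a centred normal limit with the covariance of

$$\big(cY_1,\ \kappa\{(\tfrac12-\alpha)Y_1^2-2Y_1\}\big).$$

The second component has variance $w(\alpha)$. If $c=0$ the first vanishes. If $c>0$ then $\alpha=0$, the first has variance $c^2$, and the covariance is $0$. ∎

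**PROOF OF THEOREM 2.2.** Put $\alpha:=\gamma_-$ and $\Delta(s):=R(s+1)-R(s)$. A standard consequence of (1.1) and $U(\infty)>0$ is that $\Delta(s)\to\gamma_+$ and $\Delta(s+1)/\Delta(s)\to e^\alpha$ (DE HAAN and FERREIRA (2006, Section 3.5)). Two applications of the mean value theorem give

$$\log\{\Delta(s+1)/\Delta(s)\}=(R''/R')(\xi)\quad\text{for some }\xi\in(s,s+2).$$

By (2.2) and (B), $R''/R'$ has a limit, which must then be $\alpha$. Hence $R'\in\mathcal R_\alpha$ and $R'\sim\Delta/\psi_\alpha(1)\to\gamma_+$. Moreover $A:=R''/R'-\alpha$ belongs to $\mathcal R_0$ and tends to $0$.

Apply Lemma 2 with $K=R$. Part (i) gives (1.2) with $B=m+q-\gamma$ and the stated variance. By (2.6) and part (ii),

$$m'-\alpha m=T(R'A)\sim mA,\qquad q-\alpha\sim A. \tag{2.8}$$

Thus $B=(m-\gamma_+)+(1+o(1))A\to0$. It remains to check that $B\in\mathcal R_0$.

- If $\gamma<0$, then $m\in\mathcal R_\gamma$ is $o(A)$, so $B\sim A$.
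- If $\gamma>0$, then $m'\sim\gamma A\in\mathcal R_0$, so (B) applies to $m$. Hence $A=o(m-\gamma)$ and $B\sim m-\gamma\in\mathcal R_0$.
- If $\gamma=0$, then $m\sim R'$, and (2.5) gives $R'+|A|=O(|R'+A|)$. As $R'$ and $A$ both lie in $\mathcal R_0$, we get $B\sim R'+A\in\mathcal R_0$.

Take $d_n:=-\sqrt{k_0}\,B(\log(n/k_0))$ and apply Lemma 1. ∎

In all three cases $A=O(B)$. So the conclusion also holds if $k_0$ is computed from $\tau(t)\sim A^2(\log t)$, the expression de Haan and Dekkers use for $\gamma=0$.

## 3. The optimal $k$ (bias of negative index)

### 3.a. $\gamma>0$: Hill's estimator

As usual, $RV_\beta$ denotes the positive functions that vary regularly with index $\beta$.

**THEOREM 3.1.** *Let $\gamma,\rho,c>0$ and suppose $\pm\{t^{1+1/\gamma}F'(t)-c\}\in RV_{-\rho/\gamma}$. Then for every optimal $k_0$*

$$\sqrt{k_0}\,(M^{(1)}_{n,0}-\gamma)\xrightarrow{d}N\big(\mp\gamma/\sqrt{2\rho},\ \gamma^2\big).$$

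**REMARK.** The mean printed by de Haan and Dekkers has an extra factor $(\rho+1)/\rho$, because the coefficient $\rho/(\rho+1)$ of their bias is lost in their formula (3.1). The value above is the known one; see DE HAAN and FERREIRA (2006, Section 3.2).

**PROOF.** The hypothesis says that $\gamma^{-1}\log X_1$ has, for large $z$, a density

$$Ce^{-z}\{1+\varepsilon(z)\},\qquad C>0,\quad\varepsilon\in\mathcal R_{-\rho}\text{ of sign }\pm. \tag{3.1}$$

The corresponding tail is $Ce^{-z}\{1+T\varepsilon(z)\}$. Let $z(s)$ be the point at which this tail equals $e^{-s}$, and put $\eta(s):=T\varepsilon(z(s))$. Then $z(s)-s\to\log C$. By (2.6), $\eta(s)\sim\varepsilon(z(s))/(1+\rho)$, so $\eta$ belongs to $\mathcal R_{-\rho}$ and has the sign $\pm$. Since $z'$ is the ratio of tail to density,

$$e^{z(s)}=Ce^s\{1+\eta(s)\},\qquad z'(s)-1=\frac{\eta(s)-\varepsilon(z(s))}{1+\varepsilon(z(s))}\sim-\rho\,\eta(s). \tag{3.2}$$

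Here $R=\gamma z$, so $R'\to\gamma$. Lemma 2(i) gives (1.2) with $\sigma=\gamma$ and

$$B=T(R'-\gamma)\sim-\gamma\rho\,\eta/(1+\rho).$$

Now apply Lemma 1. ∎

### 3.b. $\gamma<0$: The moment estimator

**THEOREM 3.2.** *Let $\gamma<0$ and $\rho_0,c_0>0$. Suppose that $U(\infty)<\infty$ and*

$$\pm\{t^{-1-1/\gamma}F'(U(\infty)-t^{-1})-c_0\}\in RV_{-\rho_0}.$$

*Put $\rho:=-\gamma\rho_0$. Then for every optimal $k_0$*

$$\sqrt{k_0}\,(\hat\gamma^{(3)}_{n,0}-\gamma)\xrightarrow{d}N\big(\pm\sqrt{w(\gamma)/(2\rho)},\ w(\gamma)\big).$$

**REMARK.** This is Theorem 3.3 of de Haan and Dekkers with the mean corrected. Their expression involves $c_0$. The true mean cannot depend on $c_0$, because rescaling the data changes $c_0$ and leaves the estimator unchanged.

**PROOF.** This time $\gamma^{-1}\log\{U(\infty)-X_1\}$ has a density of the form (3.1). So (3.2) holds with $V=U(\infty)-e^{\gamma z}$, and

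$$V'(s)=|\gamma|C^\gamma e^{\gamma s}\{1+\delta(s)\},\qquad\delta\sim(\gamma-\rho)\eta.$$

Use Lemma 2 with $K=V$ and $\alpha=\gamma$. By (2.6),

$$m(s)=|\gamma|C^\gamma e^{\gamma s}\Big\{\frac1{1-\gamma}+\frac{(1+o(1))\,\delta(s)}{1-\gamma+\rho}\Big\},$$

and therefore

$$J=1-\gamma-\frac{V'}m\sim-\frac{(1-\gamma)\rho}{1-\gamma+\rho}\,\delta.$$

Thus (1.2) holds with $\sigma^2=w(\gamma)$, and $B=q-\gamma$ is asymptotic to a positive multiple of $\eta$. Now apply Lemma 1. ∎

## 4. Applications

*Normal distribution.* Here $\log V'(s)=-s+V^2(s)/2+\text{const}$. The expansion of Mills' ratio gives

$$V''/V'=VV'-1\sim-V^{-2}\sim-1/(2s).$$

Hence $V''\in\mathcal R_0$, and (2.1) holds with $\gamma=0$ and the lower sign. Theorem 2.1 applies with $b_n\to+\infty$. No third derivative has to be computed.

*Cauchy distribution.* We have $t^2F'(t)-1/\pi=-1/\{\pi(1+t^2)\}$. Theorem 3.1 applies with $\gamma=1$, $\rho=2$ and the lower sign, and the limit law is $N(\frac12,1)$.

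*A distribution with cancelling biases.* We show that (2.5) cannot be omitted from Theorem 2.2. Let $u$ solve

$$u'=-u^2(1+2u)/(1+u),\qquad u(0)=1.$$

Since $(1/u)'=(1+2u)/(1+u)$, the solution is positive on $[0,\infty)$ and $u(s)\sim1/s$. Define $R$ by

$$R(0)=0,\qquad R'(s)=u(s)-u'(s)+2e^{-s},$$

and let $F$ be the distribution function of $e^{R(E)}$, with $E$ standard exponential. All derivatives of $u$ are rational functions of $u$, and expansion gives

$$R'=u+u^2+O(u^3),\qquad R''/R'=-u-2u^2+O(u^3),\qquad (R''/R')'\sim u^2.$$

In particular $V''/V'=R'+R''/R'\sim-u^2$. So $V''$, $R''$ and $(R''/R')'$ all belong to $\mathcal R_0$. Consequently (1.1), (2.1) and (2.2) hold with $\gamma=0$. The second order condition of DEKKERS, EINMAHL and DE HAAN (1989) holds as well, in the form $R(s+x)-R(s)-xR'(s)\sim\frac12x^2R''(s)$.

Put $v_0:=u^2/(1+2u)$. The differential equation gives $v_0-v_0'=u^2$, that is, $T(u^2)=v_0$. In Lemma 2 we therefore have

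$$m=u+e^{-s},\qquad v=v_0+(1+o(1))ue^{-s},\qquad \frac{m^2}v=1+2u+(1+o(1))\frac{e^{-s}}u.$$

So (1.2) holds for $\hat\gamma_n^{(2)}$ with $\sigma=1$ and

$$B=m+\tfrac12(1-m^2/v)\sim-\tfrac12se^{-s}\in\mathcal R_{-1}.$$

By Lemma 1, $\sqrt{k_0}\,\hat\gamma^{(2)}_{n,0}\xrightarrow{d}N(-1/\sqrt2,1)$.

Suppose instead that $k_0$ is computed from $\tau(t)\sim(R''/R')^2(\log t)\sim(\log t)^{-2}$. Comparison with $k=\lfloor(\log n)^3\rfloor$ shows that $k_0=n^{o(1)}$. Then $\sqrt{k_0}\,B(\log(n/k_0))\to0$ and the limit is $N(0,1)$. Under either criterion, no unbounded shift $d_n$ is possible.
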